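# Limits of Fast Influence Maximization in Growing or Shrinking Graphs: Conditional Lower Bounds for the MIA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly $k$ seed nodes can be maintained under the maximum influence arborescence (MIA) model with threshold $\theta$, when the graph only grows or only shrinks. The N-Family method of Yalavarthi and Khan aims to maintain the greedy seed set, and hence a $(1-1/e)$-approximation, without recomputing it.

Fix $k\ge2$ and $\theta$, and let $m$ be the size of the instance. Under the 3-Orthogonal Vectors conjecture, maintaining the greedy set takes $m^{2-o(1)}$ amortized time per update. Under the Orthogonal Vectors conjecture, every constant approximation ratio above
$$\rho_k(\theta)=\frac{\theta}{1-(1-\theta)^k}$$
takes $m^{1-o(1)}$ amortized time. Recomputation matches the first bound, and it matches the second for ratios below the greedy guarantee.

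For $\theta\le1/2$, every ratio below $\rho_k(\theta)$ is achievable in polylogarithmic amortized time. This algorithm assumes updates fixed in advance, influence paths with boundedly many edges, and an arbitrarily small slack in $\theta$. The lower bound holds under the same conditions, so in that setting $\rho_k(\theta)$ is the exact boundary.

## 1 Introduction

Influence maximization asks for $k$ seed users whose expected influence spread is as large as possible [2]. The MIA model [3] simplifies the independent cascade (IC) model: influence travels only along most probable paths, and paths of probability below $\theta$ are ignored. Spreads are then computable in polynomial time. Yalavarthi and Khan [1] use this model for their N-Family method, which repairs the greedy seed set around each update.

Under IC, a growing network is an easy case. Peng [4] maintains a $(1-1/e-\varepsilon)$-approximation under insertions in $k\cdot\mathrm{poly}(\log n,1/\varepsilon)$ amortized time. One might expect MIA to be at least as easy.

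A small example shows the obstacle. Let $\theta=0.1$. Two seeds each have an edge of probability $0.1$ to a node $z$, and an edge of probability $0.9$ to a node $y$. Together they activate $z$ with probability $0.19$. Now insert the edge $yz$ with probability $0.12$. The best path from each seed to $z$ improves to $0.108$, but both paths now use $yz$. The pair activates $z$ with probability only $0.99\cdot0.12=0.1188$. Thus an insertion can strengthen every seed and still weaken the seed set.

This raises two questions.

- How much time can be saved over recomputation if the greedy set must be maintained?
- What approximation ratio is compatible with fast updates?

**Our contributions.** We answer both questions for fixed $k\ge2$ and fixed $\theta$. Each result holds for growing graphs and, separately, for shrinking graphs.

- Under the Orthogonal Vectors (OV) conjecture, any ratio $\rho_k(\theta)+\varepsilon$ needs almost linear update time, even after polynomial preprocessing (Theorem 1). For $\theta\le0.4$ this includes the ratio $1-1/e$, already with two seeds. At the default parameters of [1], $k=30$ and $\theta=0.1$, it includes the ratio $0.105$.
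- Under the 3-OV conjecture, maintaining the greedy set needs almost quadratic update time (Theorem 2). No method with the output specification of N-Family can then beat recomputation by a polynomial factor in the worst case.
- We give matching upper bounds (Theorems 3 and 4), under the conditions shown in Table 1.

**Table 1.** Amortized update time for fixed $k\ge2$, $\theta$ and $\varepsilon$.

| Required output | Upper bound | Lower bound |
|---|---|---|
| Ratio $\rho_k(\theta)-\varepsilon$ | $\mathrm{polylog}\,m$, for $\theta\le1/2$, bounded path length, slack in $\theta$, and updates fixed in advance | |
| Ratio from $\rho_k(\theta)+\varepsilon$ to $1-(1-1/k)^k-\varepsilon$ | $\tilde O(m)$ | $m^{1-o(1)}$, under OV |
| The greedy set | $\tilde O(m^2)$ | $m^{2-o(1)}$, under 3-OV |

## 2 Related Work

Kempe et al. [2] proved the greedy guarantee, and Chen et al. [3] introduced MIA. Borgs et al. [5] obtained near-linear time under IC for fixed $k$ by sampling reverse reachable sets. Dynamic methods include sketch maintenance [6], seed exchange [7], and local updates along maximum influence paths [1, 8].

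The closest theoretical work is that of Peng [4], for the IC and linear threshold models. Besides the algorithm above, he proves an $n^{1-o(1)}$ update-time lower bound under the Strong Exponential Time Hypothesis (SETH). That bound covers even very weak approximations, but it mixes insertions with deletions. His algorithm shows that in those models it cannot hold for insertions alone. Our bounds use one kind of update, identify the ratio at which hardness begins, and become quadratic for the greedy set. We know of no earlier update-time lower bound specific to MIA.

Our reductions use several known ideas. Encoding orthogonality queries as updates follows Abboud and Vassilevska Williams [9], and Ancona et al. [12] do so with triples of vectors. Letting each stage supersede earlier ones through shorter paths is standard in partially dynamic lower bounds [10, 11]. Replicating intermediate nodes to make them poor seeds appears in [4]. The new step is to let orthogonality decide whether the paths of different seeds share an edge.

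Our algorithm combines the distance-based influence of Cohen et al. [13], sampling with restarts [4, 5], the concave rounding of Dughmi [14], and multiplicative weights under deletions, as in Bhattacharya et al. [15]. Its new ingredient is the comparison with MIA in Lemma 5.

The OV conjectures were traditionally supported by SETH. A refutation of the Exponential Time Hypothesis, and hence of SETH, has been announced [18]. We do not use SETH, and we know of no refutation of the OV conjectures. Our proofs need only their weaker online forms; see [17] for the online problem.

## 3 Preliminaries

### 3.1 Influence Maximization in Static Graphs

An influence graph $\mathcal G(V,E,P)$ has $n\ge k$ nodes and edge probabilities $P:E\to(0,1)$. The probability of a path is the product over its edges. Let $MIP(u,v)$ be the most probable path from $u$ to $v$, and let $\pi(u,v)$ be its probability, with $\pi(v,v)=1$. Put $\pi_\theta(u,v)=\pi(u,v)$ if this is at least $\theta$, and $\pi_\theta(u,v)=0$ otherwise.

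**MIA model.** Ties are broken consistently, so the paths $MIP(u,v)$ of probability at least $\theta$ form an in-tree $MIIA(v,\theta)$. As in [1, 3], this tree is built by Dijkstra's algorithm, stopped at $\theta$. Make each tree edge $e$ live independently with probability $P_e$. Then $pp(S,v)$ is the probability that some node of $S$ has a live tree path to $v$. The spread of $S$ is $\sigma_\theta(S)=\sum_v pp(S,v)$.

**Lemma 1.** *For all $S$ and $v$,*
$$\max_{s\in S}\pi_\theta(s,v)\le pp(S,v)\le1-\prod_{s\in S}\bigl(1-\pi_\theta(s,v)\bigr).$$

The left inequality is immediate. The right one is Harris's inequality, applied to the decreasing events that the individual paths are not live.

**Greedy sets.** The marginal gain of $u$ is $MG(S,u)=\sigma_\theta(S\cup\{u\})-\sigma_\theta(S)$. A *greedy set* is obtained from the empty set by adding a node of maximum marginal gain $k$ times, with arbitrary tie-breaking.

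### 3.2 Influence Maximization in Dynamic Graphs

The node set is fixed. Following the terminology of [1], an update sequence is *additive* if it only inserts edges or raises probabilities. It is *reductive* if it only deletes edges or lowers probabilities. The sequence is fixed in advance and revealed one update at a time.

Let $m$ bound the total number of nodes, initial edges and updates. *Update time $T$* means that the whole sequence takes expected time $O(mT)$. Our lower bounds allow any polynomial preprocessing time in addition. Our upper bounds include preprocessing and count arithmetic operations at unit cost.

**Problem 1.** *Maintain a set $S$ of at most $k$ nodes such that, at each fixed time, with probability at least $2/3$,*
$$\sigma_\theta(S)\ge\rho\cdot\max_{|S^*|\le k}\sigma_\theta(S^*).$$

We call $\rho$ the *ratio*. An algorithm has *slack* $\varepsilon$ if the left side is replaced by $\sigma_{\theta'}(S)$, where $\theta'=e^{-\varepsilon}\theta$. Slack makes no difference when no path has probability in $[\theta',\theta)$.

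### 3.3 Hardness Assumptions

A tuple of vectors in $\{0,1\}^d$ is *orthogonal* if no coordinate equals 1 in all of them. In $r$-OV we are given $r$ sets of $N$ vectors, and must decide whether some orthogonal tuple has one vector from each set. The *$r$-OV conjecture* says that no bounded-error algorithm does this in time $N^{r-\delta}\mathrm{poly}(d)$ for any $\delta>0$; see [16]. The case $r=2$ is the OV conjecture.

**Definition 1 (Online $r$-OV hypothesis).** An algorithm preprocesses the first $r-1$ sets in time $\mathrm{poly}(N,d)$. The $N$ vectors of the last set then arrive as queries. For each query it must report, correctly with probability at least $2/3$, whether the query completes an orthogonal tuple. The hypothesis is that expected total query time $N^{r-\delta}\mathrm{poly}(d)$ is impossible for every $\delta>0$.

**Lemma 2.** *The $r$-OV conjecture implies the online $r$-OV hypothesis.*

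This is a standard splitting argument. Its proof, and all other proofs not given in the text, are in the Appendix.

## 4 Lower Bound: Approximate Seed Sets

### 4.1 Building the Graph

Let $A$ be a set of $N$ vectors. Choose a small rational constant $\eta>0$, and put
$$\alpha=1-\eta,\qquad p_j=\frac{\theta}{\alpha^3}\Bigl(1+\frac{\eta j}{2N}\Bigr)\quad(1\le j\le2N).$$
We take $\eta$ small enough that $p_{2N}\le\alpha$.

The graph has a *candidate* $(a,i)$ for each $a\in A$ and $i\in[k]$. It also has $J=\lceil k/\eta\rceil$ identical *blocks*. Each block contains:

- entry nodes $c_1,\dots,c_{d+k}$;
- for each $t\in[N]$, a *shared gate* $y_t$ and *private gates* $y_{t,1},\dots,y_{t,k}$;
- a collector $z$, and $W=\lceil(d+k+(k+1)N+1)/\eta\rceil$ leaves.

**Permanent edges.** These all have probability $\alpha$. In every block, $(a,i)$ points to $c_{d+i}$ and to each $c_j$ with $j\le d$ and $a_j=1$. The collector points to the leaves of its block.

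**Edges of level $t$.** In every block these are
$$c_j\xrightarrow{\ \alpha\ }y_t\xrightarrow{\ p_{2t}\ }z\quad(j\in[d]),\qquad c_{d+i}\xrightarrow{\ \alpha\ }y_{t,i}\xrightarrow{\ p_{2t-1}\ }z\quad(i\in[k]).$$

Every path has at most three edges of probability $\alpha$ and at most one edge leaving a gate. Its probability is therefore at least $\theta$. So no path is pruned, and slack has no effect.

### 4.2 Encoding the Queries

**Definition 2 (State).** For a query $w\in\{0,1\}^d$, the graph is in *state $(t,w)$* if:

- no edge of level above $t$ is present;
- the missing edges of level $t$ are exactly those leaving a node $c_j$ with $j\in[d]$ and $w_j=0$.

Edges of lower levels may be present or absent.

Either kind of sequence can serve $N$ queries. An additive sequence starts with no level edges and inserts the required edges of level $t$ for the $t$-th query. A reductive sequence starts with all level edges and uses the levels in the order $N,\dots,1$. To reach state $(t,w)$, it deletes what remains of level $t+1$ and the unwanted edges of level $t$. In both cases a query costs $O(d)$ updates, and the initial graph does not depend on the queries.

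**Lemma 3.** *In state $(t,w)$ the following hold.*

1. *If $a\in A$ is orthogonal to $w$, then $S^*=\{(a,i):i\in[k]\}$ has spread at least $\alpha\bigl(1-(1-\theta)^k\bigr)JW$.*
2. *If $|S|\le k$ and $S$ contains no candidate whose vector is orthogonal to $w$, then $\sigma_\theta(S)\le(p_{2N}+3\eta)JW$.*

The reason is that candidates whose vectors meet $w$ are all drawn through the shared gate. Orthogonal candidates keep their private gates, and so make $k$ independent attempts.

**Theorem 1.** *Fix a rational $\theta\in(0,1)$, an integer $k\ge2$, and $\varepsilon,\delta>0$. Under the online 2-OV hypothesis, no algorithm with polynomial preprocessing and update time $O(m^{1-\delta})$ has ratio $\rho_k(\theta)+\varepsilon$ on additive sequences. The same holds for reductive sequences. Both statements hold with any slack, and on acyclic graphs whose paths have at most four edges.*

*Proof.* Assume $\delta\le1$. As $\eta\to0$, the second bound in Lemma 3 divided by the first tends to $\rho_k(\theta)$. Fix $\eta$ so that this quotient is below $\rho_k(\theta)+\varepsilon$.

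Preprocess the initial graph. For each query $w$, move to its state and test the candidates in the current seed set for orthogonality to $w$. A positive answer is always correct. If $w$ has an orthogonal partner, Lemma 3 shows that every seed set achieving the ratio contains one.

Since $m=O(Nd)$, all queries together take time $O((Nd)^{2-\delta})$. This contradicts the hypothesis. ∎

## 5 Lower Bound: Greedy Seed Sets

We now force the first greedy choice and make the second one solve a 3-OV query.

### 5.1 Building the Graph

Let $A$ and $B$ be sets of $N$ vectors. Fix a rational $\alpha<1$ with $\alpha^5\ge\theta$, and now put $p_j=\alpha+(1-\alpha)j/(4N)$ for $1\le j\le2N$.

There is a *candidate* $a$ for each $a\in A$, and a *target* $v_b$ for each $b\in B$. The *inner nodes* are $c_j$, $c'_j$ and $y_{t,j}$, for $0\le j\le d$ and $t\in[N]$, together with $z_b$ for $b\in B$. Let $n_0$ be the number of inner nodes and targets.

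**Permanent edges.** The following edges have probability $\alpha$:

- $a\to c_0$, and $a\to c_j$ for each $j\in[d]$ with $a_j=1$;
- $c'_j\to z_b$ for each $j\in[d]$ with $b_j=1$;
- $z_b\to v_b$.

Each target also has an edge $c'_0\to v_b$ of probability $\alpha^2$.

**Edges of level $t$.** For $0\le j\le d$ there is an edge $c_j\to y_{t,j}$ of probability $\alpha$, and an edge $y_{t,j}\to c'_j$. The latter has probability $p_{2t}$ if $j\ge1$, and $p_{2t-1}$ if $j=0$.

**Bonus nodes.** Add $\lceil2/\alpha^2\rceil$ hubs, each pointing to $n_0$ leaves of its own. Every candidate points to every hub. All these edges have probability $\alpha$.

**Anchor.** Put $\xi=(1-\alpha)\theta/(2n_0)$. Add a node $s_0$ with an edge of probability $1-\xi$ to every inner node. If the graph now has $n_1$ nodes, give $s_0$ another $\lceil n_1/\alpha\rceil$ leaves of its own, through edges of probability $\alpha$.

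States and update sequences are as in Section 4.2, and again $m=O(Nd)$. Every path has probability at least $\alpha^5$, so none is pruned.

### 5.2 Reading the Second Seed

**Lemma 4.** *In state $(t,w)$, the first greedy choice is $s_0$. If some triple in $A\times B\times\{w\}$ is orthogonal, then the second choice is a candidate that belongs to such a triple.*

The bonus nodes ensure that the second choice is a candidate. A candidate gains almost nothing at a target where its path merges with the anchor's path, and the two paths stay apart exactly for orthogonal triples.

**Theorem 2.** *Fix a rational $\theta\in(0,1)$, an integer $k\ge2$, and $\delta>0$. Under the online 3-OV hypothesis, no algorithm with polynomial preprocessing and update time $O(m^{2-\delta})$ maintains a greedy set on additive sequences, even with success probability $2/3$ at each time. The same holds for reductive sequences. Both statements hold on acyclic graphs whose paths have at most five edges.*

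*Proof.* Assume $\delta\le1$. For each query $w$, move to its state. For each candidate $a$ in the seed set, test all triples $(a,b,w)$ in time $O(Nd)$. By Lemma 4, this answers the query. The total time is $O((Nd)^{3-\delta}+N^2d)$, which contradicts the hypothesis. ∎

## 6 Matching Upper Bounds

### 6.1 A Monotone Substitute for the Spread

Let $\theta\le1/2$, $k\ge2$ and $0<\varepsilon\le1/10$. Suppose we know a bound $h$ on the number of edges of any path of probability at least $\theta$, valid at all times. If all edge probabilities are at most $p<1$, then $h=\lceil\ln\theta/\ln p\rceil$ is such a bound.

Put $\lambda=\varepsilon/h$ and $L=\lfloor(\ln(1/\theta)+\varepsilon)/\lambda\rfloor$. Give each edge $e$ the positive integer length $\lceil\ln(1/P_e)/\lambda\rceil$. Define $q(u,v)=e^{-\lambda\,\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)\le L$, and $q(u,v)=0$ otherwise. Rounding never shortens a path, and it adds at most $h$ to the length of a path of probability at least $\theta$. Hence, with $\theta'=e^{-\varepsilon}\theta$,
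$$e^{-\varepsilon}\pi_\theta(u,v)\le q(u,v)\le\pi_{\theta'}(u,v).\tag{1}$$

**Definition 3 (Sample).** Choose a root $v\in V$ and a number $\tau\in(0,1]$, uniformly and independently. The *sample* is the set $R=\{u:q(u,v)\ge\tau\}$.

With $v$ and $\tau$ fixed, a sample only grows under additive updates and only shrinks under reductive ones. Put $g(z)=1-(1-z)^k$, and define
$$f(S)=n\Pr[R\cap S\ne\emptyset],\qquad f^+(S)=n\,\mathbb E\bigl[g(|R\cap S|/k)\bigr].$$

**Lemma 5.** *Every $S$ satisfies $f(S)\le\sigma_{\theta'}(S)$. If $|S|=k$, then $f^+(S)\ge e^{-\varepsilon}\rho_k(\theta)\,\sigma_\theta(S)$.*

Here $f^+(S)$ is the expected value of $f$ on $k$ independent draws from $S$. Lemma 5 bounds the loss from drawing and the loss from replacing $\sigma_\theta$ by $f$ together. Bounding them separately would cost a further factor of $1-(1-1/k)^k$.

### 6.2 Updating the Seed Nodes

For sets $R_1,\dots,R_M\subseteq V$, let $\mathrm{cov}(S)$ be the number of them that meet $S$. For a probability distribution $x$ on $V$, let $F(x)=\sum_i g(x(R_i))$. Let $\Delta$ be the largest number of the sets that contain a single node.

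**Lemma 6.** *Suppose that $M\le nD$, that the sets only gain elements or only lose elements, and that $\Delta\le2D$ throughout. Then a set $S$ of at most $k$ nodes with $\mathrm{cov}(S)\ge\max_xF(x)-3$ can be maintained in expected total time $n\cdot\mathrm{poly}(k,D,\log n)$.*

**Algorithm.** Let $D=\lceil Ck\varepsilon^{-2}\log(m/\varepsilon)\rceil$ for a large constant $C$. Draw $nD$ independent pairs $(v_i,\tau_i)$ once, at the start. Then work in epochs.

1. Build the samples $R_1,R_2,\dots$ in the current graph until $\Delta=D$. Let $M$ be their number.
2. Maintain these $M$ samples under updates, and maintain $S$ by Lemma 6.
3. As soon as $\Delta$ leaves $[D/2,2D]$, start a new epoch in the updated graph.

**Theorem 3.** *Let $\theta\le1/2$, $k\ge2$ and $0<\varepsilon\le1/10$. Suppose that every path of probability at least $\theta$ has at most $h$ edges. On any additive or reductive sequence fixed in advance, the algorithm has ratio $(1-6\varepsilon)\rho_k(\theta)$ with slack $\varepsilon$. With probability at least $1-1/m$, this guarantee holds at all times. The update time is $\mathrm{poly}(k,h,1/\varepsilon,\log(m/\theta))$.*

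### 6.3 Recomputing the Seed Nodes

The other two upper bounds are routine adaptations of [3, 5]. They need neither slack nor a bound on path length.

**Theorem 4.** *In a static graph, a greedy set can be computed in time $\tilde O(km^2)$. A set with ratio $1-(1-1/k)^k-\varepsilon$ can be computed, with high probability, in expected time $\tilde O(km/(\theta\varepsilon^2))$.*

For $\theta\le1/2$ and small $\varepsilon$, the middle range of Table 1 is nonempty. Indeed $\rho_2(\theta)\le2/3<3/4$, and $\rho_k(\theta)\le4/7<1-1/e$ for $k\ge3$.

## 7 Conclusions

Under the OV and 3-OV conjectures, the MIA model is hard to maintain even when the graph changes in only one direction. For fixed $k$ and $\theta$, the greedy set costs almost quadratic time per update, and ratios above $\rho_k(\theta)$ cost almost linear time. In the setting of Theorem 3, all smaller ratios cost polylogarithmic time.

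These are worst-case results, and they do not conflict with the speedups measured in [1]. Our hard graphs have large arborescences and many closely spaced probabilities, each with $O(\log m)$ bits. We prove no hardness for the trivalency or weighted cascade probabilities. We also leave open whether Theorem 3 holds without slack and without the bound $h$, and where the boundary lies for $\theta>1/2$.

## Appendix

### A Proof of Lemma 2

Suppose that preprocessing takes time $O((Nd)^c)$ and the queries take time $O(N^{r-\delta}d^c)$, where $c\ge1$. Split each of the $r$ sets into groups of size $N'=\lceil N^{1/(2c)}\rceil$. Preprocess every combination of groups from the first $r-1$ sets. This takes time $O(N^{r-1/2}d^c)$.

Run every group of the last set against every preprocessed structure, undoing the memory changes after each run. This takes time
$$O\bigl((N/N')^r(N')^{r-\delta}d^c\bigr)=O\bigl(N^{r-\delta/(2c)}d^c\bigr).$$
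Taking majorities over $O(\log N)$ independent repetitions makes all answers correct with high probability. This refutes the $r$-OV conjecture. ∎

### B Proof of Lemma 3

A path from a candidate to a leaf passes through exactly one gate. It has probability $\alpha^3p_j$, where $p_j$ is the probability of the edge leaving that gate. So a maximum influence path uses the reachable gate edge with the largest index $j$.

**Part 1.** Since $a$ is orthogonal to $w$, the candidate $(a,i)$ cannot reach $y_t$. It reaches $y_{t,i}$, whose outgoing edge has index $2t-1$. Every other gate edge that it reaches has index at most $2t-2$. Its maximum influence path to a leaf therefore runs through $c_{d+i}$, $y_{t,i}$ and $z$.

These $k$ paths are edge-disjoint until $z$, and each reaches $z$ with probability $\alpha^2p_{2t-1}\ge\theta$. Each of the $JW$ leaves is thus activated with probability at least $\alpha(1-(1-\theta)^k)$.

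**Part 2.** Consider a block that contains no node of $S$. The only seeds that reach its leaves are candidates. Each of them reaches $y_t$, so all their maximum influence paths to a leaf contain the edge $y_tz$. The leaf is activated with probability at most $p_{2t}\le p_{2N}$. Such leaves contribute at most $p_{2N}JW$ in total.

The remaining nodes fall into three groups.

- Leaves of blocks that contain a seed number at most $kW\le\eta JW$.
- Block nodes other than leaves number at most $\eta JW$, by the choice of $W$.
- Candidates have no incoming edges, so they contribute at most $k\le\eta JW$.

Adding the four bounds proves the claim. ∎

### C Proof of Lemma 4

The anchor has spread greater than $n_1$, and every other node reaches at most $n_1$ nodes. So $s_0$ is chosen first.

**Paths to a target.** The path $s_0\to z_b\to v_b$ has probability $(1-\xi)\alpha>\alpha^2$. Every other path from $s_0$ to $v_b$ ends with $c'_0\to v_b$ or with $c'_j\to z_b\to v_b$, and has probability below $\alpha^2$. Hence $MIP(s_0,v_b)$ is $s_0\to z_b\to v_b$.

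A path from a candidate $a$ to $v_b$ through $y_{i,j}$ has probability $\alpha^4p_{2i}$ if $j\ge1$, and $\alpha^4p_{2i-1}$ if $j=0$. The path through $y_{t,0}$ is always present. For $j\ge1$, the path through $y_{t,j}$ is present exactly when $a_j=b_j=w_j=1$. Therefore:

- if $(a,b,w)$ is not orthogonal, then $MIP(a,v_b)$ ends with the edge $z_bv_b$;
- if it is orthogonal, then $MIP(a,v_b)$ runs through $y_{t,0}$ and shares no edge with $MIP(s_0,v_b)$.

**Marginal gains.** We split $MG(\{s_0\},a)$ into its nonnegative contributions at individual nodes.

- The anchor reaches neither $a$ nor the bonus nodes. Together these contribute $\beta=1+\lceil2/\alpha^2\rceil(\alpha+\alpha^2n_0)>2n_0+1$, which is the same for all candidates.
- An inner node contributes at most $\xi$, because $s_0$ alone activates it with probability at least $1-\xi$.
- If $(a,b,w)$ is not orthogonal, then $pp(\{s_0,a\},v_b)\le\alpha$. So $v_b$ contributes at most $\xi$.
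- If $(a,b,w)$ is orthogonal, then $v_b$ contributes $(1-(1-\xi)\alpha)\,\alpha^4p_{2t-1}\ge(1-\alpha)\theta=2\xi n_0$.

A candidate in an orthogonal triple thus has gain at least $\beta+2\xi n_0$. Any other candidate has gain at most $\beta+\xi n_0$. Every remaining node other than $s_0$ reaches at most $n_0+1<\beta$ nodes. The lemma follows. ∎

### D Proof of Lemma 5

We have $f(S)=\sum_v\max_{s\in S}q(s,v)$. So the first claim follows from (1) and Lemma 1.

For the second claim, put $H_\ell=\sum_{j=0}^{\ell-1}(1-\theta)^j$, so that $\rho_k(\theta)=1/H_k$. We first show that
$$g(\ell/k)\ge H_\ell/H_k\qquad(1\le\ell\le k).\tag{2}$$
This is equivalent to the outer inequality in the chain
$$1-\frac{H_\ell}{H_k}=(1-\theta)^\ell\,\frac{H_{k-\ell}}{H_k}\ \ge\ 2^{-\ell}\Bigl(1-\frac\ell k\Bigr)\ \ge\ \Bigl(1-\frac1k\Bigr)^{(k-1)\ell}\Bigl(1-\frac\ell k\Bigr)\ \ge\ \Bigl(1-\frac\ell k\Bigr)^k.$$
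The first inequality holds because $\theta\le1/2$ and the terms of $H_k$ decrease. The second uses $(1-1/k)^{k-1}\le1/2$ for $k\ge2$. The third uses Bernoulli's inequality $(1-1/k)^\ell\ge1-\ell/k$.

Now fix a root $v$. Let $\pi_1\ge\dots\ge\pi_k$ be the values $\pi_\theta(s,v)$ for $s\in S$, and put $\pi_{k+1}=0$. Every nonzero value is at least $\theta$, so Lemma 1 gives
$$pp(S,v)\le\sum_{j=1}^k\pi_j\prod_{i<j}(1-\pi_i)\le\sum_{j=1}^k\pi_j(1-\theta)^{j-1}=\sum_{\ell=1}^k(\pi_\ell-\pi_{\ell+1})H_\ell.$$
By (1), the sample contains at least $\ell$ nodes of $S$ whenever $\tau\le e^{-\varepsilon}\pi_\ell$. Together with (2), this yields
$$\mathbb E_\tau\bigl[g(|R\cap S|/k)\bigr]\ge e^{-\varepsilon}\sum_{\ell=1}^k(\pi_\ell-\pi_{\ell+1})\,g(\ell/k)\ge e^{-\varepsilon}\rho_k(\theta)\,pp(S,v).$$
Summing over $v$ completes the proof. ∎

### E Proof of Lemma 6

Put $K=2kD$. On $[0,1]$ we have $0\le g'\le k$ and $-k^2\le g''\le0$. So $F$ is concave. The values of $F$, of $\mathrm{cov}$, and of the gradient entries
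$$\gamma_u=\sum_{i:\,u\in R_i}g'(x(R_i))$$
all lie in $[0,K]$. The sets undergo at most $2Dn$ single-element changes. Computing $F(x)$ and $\gamma$ from scratch takes time $O(knD)$.

**Rounding.** It suffices to maintain a distribution $x$ with $F(x)\ge\max F-2$. A set of $k$ independent draws from $x$ has expected coverage $F(x)$. As its coverage is at most $K$, it is at least $F(x)-1$ with probability at least $1/(K+1)$. After each change we draw until this happens. This takes expected time $\mathrm{poly}(k,D,\log n)$, using prefix sums that are rebuilt whenever $x$ changes.

**Growing sets.** We use Frank–Wolfe steps, starting from a point mass. Put $\zeta=1/(2k^2D)$. While some $u$ has $\gamma_u-\langle\gamma,x\rangle>2$, replace $x$ by $(1-\zeta)x+\zeta\mathbf 1_u$. When no such $u$ exists, concavity gives $F(x)\ge\max F-2$.

The second derivative of $F$ in the direction $\mathbf 1_u-x$ is at least
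$$-k^2\sum_i\bigl(\mathbf 1[u\in R_i]-x(R_i)\bigr)^2\ge-k^2\sum_i\bigl(\mathbf 1[u\in R_i]+x(R_i)\bigr)\ge-4k^2D.$$
So each step raises $F(x)$ by at least $2\zeta-2k^2D\zeta^2=\zeta$. Insertions never lower $F(x)$. Hence there are at most $K/\zeta$ steps, and at most $K/\zeta+1$ nodes ever enter the support of $x$.

We recompute everything after each step, and after each insertion of a support node into a set. The latter happens at most $2D$ times per support node. Inserting any other node $u$ changes only $\gamma_u$ and leaves $\langle\gamma,x\rangle$ unchanged, so only $u$ must be tested. The time bound follows.

**Shrinking sets.** We use the following fact [21, Theorem 2.2]. For any sequence of $T$ gain vectors in $[0,K]^n$, even one chosen adaptively, the exponential weights algorithm has regret at most $K\sqrt{(T\ln n)/2}$. For $T=\lceil K^2\ln n\rceil$, the regret is at most $T$.

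We keep an upper bound $U\ge\max F$, initially $K$. Let $x$ be the current distribution of the exponential weights algorithm. While $F(x)<U-2$, play one round with the current gradient as the gain vector.

Suppose $T$ rounds have been played, with functions $F^j$, distributions $x^j$ and gradients $\gamma^j$. Deletions only lower $F$. So the current function satisfies, for every $x^*$,
$$F(x^*)\le\frac1T\sum_jF^j(x^*)\le\frac1T\sum_j\Bigl(F^j(x^j)+\langle\gamma^j,x^*-x^j\rangle\Bigr)<U-1.$$
We then decrease $U$ by one and restart the exponential weights algorithm.

There are at most $KT$ rounds in all, each taking time $O(knD)$. Between rounds $x$ is fixed, and a deletion changes only one term of $F(x)$. Whenever the loop stops, $F(x)\ge U-2\ge\max F-2$. ∎

### F Proof of Theorem 3

**Concentration.** Let $X$ be a sum of independent variables in $[0,1]$. By Chernoff's bound,
$$|X-\mathbb EX|\le\varepsilon\max(\mathbb EX,D)\tag{3}$$
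fails with probability at most $2e^{-\varepsilon^2D/3}$.

Apply this at every time, for every $M\le nD$ and every set $S$ of at most $k$ nodes, to both $\mathrm{cov}(S)$ and $\sum_{i\le M}g(|R_i\cap S|/k)$. Their means are $\kappa f(S)$ and $\kappa f^+(S)$, where $\kappa=M/n$. By the choice of $D$, all these inequalities hold together with probability at least $1-1/m$. Assume that they do.

Each sample contains its root, so Step 1 always stops with $M\le nD$.

**Ratio.** Let $\Lambda=\max_xF(x)$. Point masses show that $\Lambda\ge\Delta\ge D/2$.

Let $S^*$ be an optimal set of exactly $k$ nodes. The value of $F$ at the uniform distribution on $S^*$ is at most $\Lambda$. So (3) gives $\kappa f^+(S^*)\le(1+2\varepsilon)\Lambda$.

The maintained set has $\mathrm{cov}(S)\ge\Lambda-3\ge(1-\varepsilon)\Lambda$. Either $\kappa f(S)\ge\Lambda$, or the error in (3) is at most $2\varepsilon\Lambda$. In both cases $\kappa f(S)\ge(1-3\varepsilon)\Lambda$. By Lemma 5,
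$$\sigma_{\theta'}(S)\ge f(S)\ge(1-5\varepsilon)f^+(S^*)\ge(1-6\varepsilon)\rho_k(\theta)\,\sigma_\theta(S^*).$$

**Number of epochs.** The quantity $\mu=\max_uf(\{u\})$ lies in $[1,n]$ and is monotone in time. By (3), $|\Delta-\kappa\mu|\le\varepsilon\max(\kappa\mu,D)$.

At the start of an epoch this gives $0.9D\le\kappa\mu\le D/0.9$. At its end it gives $\kappa\mu>1.8D$ or $\kappa\mu<0.6D$. So $\mu$ changes by a factor of at least $1.5$ in each completed epoch, and there are $O(\log n)$ epochs. If (3) fails, there are still at most $m+1$ epochs. The expected number is therefore $O(\log n)$.

**Cost of an epoch.** A sample is the set of nodes within some integer distance, at most $L$, of its root. We store these distances as labels. An update of an edge is passed only to the samples that contain its head.

Under additive updates, we relax the updated edge, and we scan the incoming edges of a node whenever its label decreases. This happens at most $L+1$ times per node and sample.

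Under reductive updates, we run the Even–Shiloach algorithm for positive integer lengths [19, 20] on the subgraph induced by the initial sample. It maintains distances up to $L$ in time $O(L)$ per node and edge, plus $O(1)$ per update. This subgraph suffices, because a shortest path from a node of the sample to the root stays inside the sample.

By monotonicity, each node belongs to at most $2D$ samples during the whole epoch. Maintaining the samples therefore costs $\tilde O(DLm)$ per epoch. Adding the cost from Lemma 6 proves the theorem. ∎

### G Proof of Theorem 4

**Greedy set.** Build all $n$ arborescences in time $\tilde O(nm)$. Given the current seeds, the contributions of one arborescence to all marginal gains are found by one upward and one downward pass [3]. Each of the $k$ rounds therefore takes time $O(n^2)$.

**Approximate set.** We use a different sample. Choose a uniform root $v$, build $MIIA(v,\theta)$, draw its live edges, and take the nodes with a live path to $v$. This sample meets $S$ with probability $\sigma_\theta(S)/n$.

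Draw samples until $\Delta=D$, and run the greedy algorithm on $\mathrm{cov}$. It returns a set $S$ with $\mathrm{cov}(S)\ge(1-(1-1/k)^k)\Lambda$, where now $\Lambda=\max_{|S'|\le k}\mathrm{cov}(S')\ge D$. Applying (3) as in Appendix F gives the ratio $1-(1-1/k)^k-O(\varepsilon)$, and we rescale $\varepsilon$.

For the running time, let $\mu=\max_u\sigma_\theta(\{u\})$. Since $\sigma_\theta(\{u\})=\sum_v\pi_\theta(u,v)$, each node lies in at most $\mu/\theta$ arborescences. Dijkstra's algorithm scans only the edges entering nodes of the arborescence, so one sample has expected cost $\tilde O(m\mu/(\theta n))$.

The best node lies in each sample with probability $\mu/n$. So the expected number of samples is at most $nD/\mu$. By Wald's identity, sampling takes expected time $\tilde O(mD/\theta)$. The samples have total size at most $nD$, so the greedy step fits within the same bound. ∎
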